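# On Traveling Salesman Games Beyond the Held-Karp Bound: A Nonempty 1.499-Core for Symmetric Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cooperative traveling salesman games with symmetric costs satisfying the triangle inequality. We prove that every such game has a stable cost allocation with budget balance guarantee $1.499$. The best earlier guarantee was the integrality gap of the Held-Karp relaxation, for which the best published bound known to us is $3/2-10^{-34}$. Our proof instead rounds a fractional cover of the players by tours. It establishes that the allocation exists, but does not compute it efficiently. We also answer a question of Toriello and Uhan by showing that it is coNP-complete to test whether an allocation is stable for the game defined by the Held-Karp relaxation, even when all costs are 1 or 2.

## 1 Introduction

A vehicle leaves a depot $0$, serves a set of *players* $N=\{1,\dots,n\}$ and returns. The players must divide the cost of the trip, knowing that any *coalition* $S\subseteq N$ could arrange its own trip at cost $v(S)$, the length of a shortest tour of $S\cup\{0\}$. This is the *traveling salesman game*. For $\alpha\ge1$, its $\alpha$*-core* (Faigle and Kern 1993) consists of the allocations $\chi\in\mathbb R^N$ with

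$$
\sum_{i\in N}\chi_i\ge \frac{v(N)}{\alpha},\qquad \sum_{i\in S}\chi_i\le v(S)\quad\text{for all }\emptyset\ne S\subsetneq N. \tag{1}
$$

An allocation that satisfies the second group of constraints is *stable*, and $\alpha$ is its *budget balance guarantee*. The basic question is how small $\alpha$ can be made in every game.

The 1-core may be empty (Tamir 1988; Potters et al. 1991), and recognizing when this happens is NP-hard (Okamoto 2004). For symmetric costs, Faigle et al. (1998) showed that no guarantee below $4/3$ holds for all games. They also obtained a stable allocation whose guarantee is the integrality gap of the Held-Karp relaxation of the traveling salesman problem (TSP). That gap is at most $3/2$ (Wolsey 1980). Karlin et al. (2022) lowered the bound to $3/2-10^{-36}$, and Gurvits et al. (2024) to $3/2-10^{-34}$. Much better bounds are known for special metrics, such as $89/64$ for unweighted graphs (Gupta et al. 2026). Caprara and Letchford (2010) and Besson-Niebles et al. (2025) give further results on the largest total that can be allocated stably.

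Toriello and Uhan (2013) extended the Held-Karp allocation to asymmetric costs by showing that the relaxation defines a linear production game. They then asked whether the integrality gap is really the limit on budget balance. They gave a three-player game in which it is not, and proposed optimizing over all allocations that are stable for the relaxed game. They left open the complexity of the resulting separation problem.

In this paper we obtain a guarantee for all symmetric games that does not pass through the integrality gap. We show that **the $1.499$-core is nonempty whenever the costs are symmetric and satisfy the triangle inequality** (Theorem 8). Equivalently, the linear program that covers the players fractionally by tours through the depot has integrality gap at most $1.499$. No comparable bound has been published for the Held-Karp relaxation. We also show that the separation problem of Toriello and Uhan is NP-hard (Theorem 9). We fall short of the lower bound $4/3$, and we do not improve the guarantee for asymmetric costs.

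The proof uses a property that Held-Karp solutions lack. If the tours of a fractional cover enter a set of players with total weight close to 1, then a typical tour that enters the set visits almost all of it in one stretch. We sample pieces of tours to build an ear decomposition, correct its parities, and use this property to bound the cost of exchanging edges at such a set.

Several ingredients come from earlier work:

- Parity correction is due to Christofides (1976), and its polyhedral analysis to Wolsey (1980).
- Correcting parities with a combination of a tree and a fractional solution follows An et al. (2015).
- Our edge exchanges are a fractional form of the removable pairings of Mömke and Svensson (2016), which Sebő and Vygen (2014) combined with ear decompositions. Schalekamp et al. (2014) use related matching gadgets.
- The sampling is adapted from Kleinberg and Tardos (2002), and the ordering of ears from Lempel et al. (1967).
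- The estimate for reconnecting missed vertices is a simple case of the bridge lemma; see Böhm et al. (2025).

## 2 Formulations, relaxations and clusters

Let $V=N\cup\{0\}$, and let the costs $c_{ij}=c_{ji}\ge0$ satisfy the triangle inequality. We read a *tour* as a path that starts and ends at the depot and repeats no player. A *fractional cover* is a finite family of tours $C$ with weights $\lambda_C>0$ such that the tours through each player have total weight 1. Its cost is $L=\sum_C\lambda_Cc(C)$. The following is the usual duality argument of Bondareva (1963) and Shapley (1967).

**Lemma 1.** *If $v(N)\le\alpha L$ for every fractional cover, then the $\alpha$-core is nonempty.*

*Proof.* Maximize $\sum_{i\in N}\chi_i$ subject to $\sum_{i\in S}\chi_i\le v(S)$ for all nonempty $S\subseteq N$. The dual asks for a cheapest fractional cover by optimal tours of coalitions. An optimal $\chi$ therefore satisfies (1). $\square$

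Fix a fractional cover. We will prove $v(N)\le1.499L$. We may assume that costs between distinct vertices are positive, by adding a constant to all of them and letting it tend to zero.

Edges of different tours are regarded as distinct, and an edge $e$ of $C$ has weight $\lambda_e=\lambda_C$. For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$, and put $\Lambda(W)=\frac12\sum_{e\in\delta(W)}\lambda_e$. A *pass* through a nonempty set $W\subseteq N$ is a maximal subpath of a tour inside $W$. Thus $\Lambda(W)$ is the total weight of these passes, and $\Lambda(W)\ge1$.

We use the following theorem of Edmonds and Johnson (1973).

> Let $B$ be a multigraph. Let $w>0$ be weights on a second multigraph with the same vertices and nonnegative edge costs. Suppose that every cut containing an odd number of edges of $B$ has $w$-weight at least 1. Then the second multigraph has an edge set $J$ of cost at most $\sum_e w_ec_e$ such that all degrees in $B+J$ are even.

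A connected multigraph on $V$ with even degrees can be shortcut to a tour of no greater cost. Let $\Delta$ be $L$ minus the cost of a minimum spanning tree of $V$. Taking this tree as $B$, and $w=\lambda/2$, gives

$$
v(N)\le\tfrac32L-\Delta. \tag{2}
$$

Our task is to find a second bound that is better when $\Delta$ is small.

A *cluster* is a set $W\ne V$ that, for some $t>0$, is a component of the graph on $V$ formed by the pairs of cost less than $t$. Clusters form a laminar family that includes all singletons. A cluster $W$ is a component exactly for $t$ in an interval $(\beta_W,\tau_W]$, where $\tau_W$ is the distance from $W$ to $V\setminus W$. Put $\ell_W=\tau_W-\beta_W$.

A cluster $W\subseteq N$ is *narrow* if $\Lambda(W)\le1.02$, and *isolated* if $\tau_W\ge1.7\beta_W$. The maximal clusters that are both narrow and isolated are the *blocks*. They partition $N$, since every single player has both properties.

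For a block $U$, let $m_U$ be the cost of a minimum spanning tree of $U$, and put

$$
M_U=m_U+\tau_U,\qquad \varepsilon_U=\Lambda(U)-1\le0.02,\qquad I_U=\sum_{e\subseteq U}\lambda_ec_e.
$$

An edge that lies inside no block is *outer*. For an outer edge $e$ between blocks $U$ and $W$, let $r_e=c_e-(\tau_U+\tau_W)/2$. For an edge between $U$ and the depot, let $r_e=c_e-\tau_U/2$. An outer edge is *fine* if some narrow cluster contains both its ends. Put

$$
Y=\sum_{e\text{ outer}}\lambda_er_e,\qquad \Phi=\sum_{e\text{ fine}}\lambda_ec_e.
$$

These definitions give

$$
L=\sum_U\bigl(I_U+\Lambda(U)\tau_U\bigr)+Y. \tag{3}
$$

**Lemma 2.** *We can write $\Delta=\Delta'+\sum_U\Delta_U$, with nonnegative terms, so that*

$$
I_U+\Lambda(U)\tau_U=M_U+\Delta_U,\qquad \varepsilon_U\tau_U\le\tfrac{17}{7}\Delta_U\qquad\text{for every block }U,
$$

$$
Y\le0.73\,\Phi+51\Delta',\qquad \sum_{e\in\delta(\{0\})}\lambda_ec_e\le2\Delta'.
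$$

*Proof.* For an edge $e=ij$, let $t_e\le c_e$ be the largest $t$ at which $i$ and $j$ are in different components, and put $\sigma_e=c_e-t_e$. The values $\ell_W$ of the clusters containing $i$ but not $j$ sum to $t_e$. Hence

$$
L=\sum_W\Lambda(W)\ell_W+\sum_e\lambda_e\sigma_e.
$$

The cost of a minimum spanning tree is the integral over $t$ of the number of components minus one. For $V$ this is $\sum_{W\subseteq N}\ell_W$. For a block it gives $M_U=\sum_{W\subseteq U}\ell_W$.

Call a cluster *large* if it is contained in no block, and define

$$
\begin{aligned}
\Delta_U&=\sum_{W\subseteq U}(\Lambda(W)-1)\ell_W+\sum_{e\subseteq U}\lambda_e\sigma_e,\\
\Delta'&=\sum_{\substack{W\subseteq N\\ W\text{ large}}}(\Lambda(W)-1)\ell_W+\sum_{W\ni0}\Lambda(W)\ell_W+\sum_{e\text{ outer}}\lambda_e\sigma_e.
\end{aligned}
$$

These sum to $\Delta$. We have $\sum_{W\subseteq U}\Lambda(W)\ell_W=\sum_{e\subseteq U}\lambda_et_e+\Lambda(U)\tau_U$, which proves the first identity. Isolation gives $\ell_U\ge\frac7{17}\tau_U$, which proves the first inequality. For the last inequality, write $t_e$ for each depot edge as the sum of $\ell_W$ over the clusters $W\ni0$ with $e\in\delta(W)$.

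It remains to bound

$$
Y=\sum_{W\text{ large}}\Lambda(W)\ell_W+\sum_{e\text{ outer}}\lambda_e\sigma_e.
$$

A cluster $W\subseteq N$ that is not narrow has $\Lambda(W)\le51(\Lambda(W)-1)$. So all terms other than those of large narrow clusters total at most $51\Delta'$.

A large narrow cluster $W$ is not isolated, so $\ell_W\le0.7\beta_W$. It has at least two maximal proper subclusters, each a union of blocks. The edges between them have total weight at least $2-\Lambda(W)\ge0.98$. These edges are fine, and each costs at least $\beta_W$. Different choices of $W$ give disjoint sets of edges. The remaining terms therefore total at most $0.7\cdot\frac{1.02}{0.98}\Phi\le0.73\Phi$. $\square$

## 3 Sampling ears

We run a random process in continuous time. Initially every block is *alive*. A *run* is a maximal subpath of a tour whose vertices all lie in alive blocks. Each run of tour $C$ *fires* at rate $\lambda_C$. When a run fires, its vertices become *visited* and every block that it meets *dies*. The process stops when all blocks are dead.

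A fired run, together with the two adjoining edges of its tour, is an *ear*. Those two edges are its *end edges*. Each end of an ear is the depot or lies in a block that died earlier. An end edge whose end lies in the block $U$ is an *attachment* at $U$. It is *simple* if the other end of its ear is not in $U$.

When $U$ dies, choose a cheapest spanning forest $F_U$ of $U$ in which each tree contains exactly one visited vertex, its *root*. Let $T_U$ consist of $F_U$ and the passes through $U$ on the fired run. If there are $k_U$ such passes, put

$$
D_U=c(T_U)+(k_U-1)\tau_U-m_U.
$$

Then $D_U\ge0$, since $T_U$ can be made connected by adding $k_U-1$ edges of cost at most $\tau_U$.

An *excursion* of $U$ is the part of a tour between two consecutive passes through $U$. Let $n_U$ count the excursions of $U$ that are contained in an ear. If $n_U=0$, then $k_U=1$ and every attachment at $U$ is simple.

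Finally, let $F=\bigcup_UF_U$. Let $E$ be the total cost of the end edges, and let $K$ be the total cost of the ears, with end edges counted at half their cost.

**Lemma 3.** *We have $\mathbb E[K+c(F)]\le L$, and for each block $U$,*

$$
\mathbb E\,c(F_U)\le\varepsilon_U(m_U+\beta_U),\qquad \mathbb E D_U\le\Delta_U,\qquad \mathbb E\,n_U\le\varepsilon_U.
$$

*Proof.* An alive block $U$ dies at a rate between $1$ and $\Lambda(U)$. Its expected lifetime $\nu_U$ therefore satisfies $1-\varepsilon_U\le\nu_U\le1$. A pass through $U$ on tour $C$ is fired with probability $\lambda_C\nu_U$, so each vertex of $U$ is visited with probability $\nu_U$.

The number of edges of $F_U$ with cost at least $t$ is the number of components inside $U$, at threshold $t$, that contain no visited vertex. There are none for $t>\beta_U$. Integrating over $t\le\beta_U$ gives

$$
\mathbb E\,c(F_U)\le(1-\nu_U)(m_U+\beta_U)\le(1-\nu_U)M_U.
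$$

The sum $K$ charges each visited vertex half the cost of its two ear edges. Hence $\mathbb EK\le\sum_U\nu_U(I_U+\Lambda(U)\tau_U)+Y$. With (3) and Lemma 2, this proves the first claim. Similarly,

$$
\mathbb ED_U\le\nu_U\bigl(I_U+\Lambda(U)\tau_U\bigr)+(1-\nu_U)M_U-M_U=\nu_U\Delta_U.
$$

The tours meeting $U$ have weight at least 1, so the excursions of $U$ have total weight at most $\varepsilon_U$. An excursion on $C$ lies in an ear only if its first interior vertex is visited by a run of $C$. This has probability at most $\lambda_C$. $\square$

We call the edges of $\delta(U)$ the *ports* of $U$. A port is *open* while its end outside $U$ lies in an alive block. Let $p(e,U)$ be the probability that the port $e$ is open immediately after $U$ dies. In that event, let $j$ be the end of $e$ outside $U$. Define $o_e\in[0,1]$ as the total weight of the tours whose run through $j$ met $U$ immediately before $U$ died.

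**Lemma 4.** *Let $e$ be a port of a block $U$.*

*(a) For every nonnegative function $\varphi$,*

$$
\mathbb E\bigl[\varphi(o_e)\,\mathbf 1(e\text{ is open just after }U\text{ dies})\bigr]\le\sup\Bigl\{\frac{d\,\varphi(o)}{1+d}: o,d\ge0,\ o+d\le\Lambda(U)\Bigr\}.
$$

*In particular, $p(e,U)\le0.505$.*

*(b) The port $e$ becomes an attachment at $U$ with probability at most $\lambda_e\,p(e,U)$.*

*(c) If $e$ is a fine edge between $U$ and $W$, then $p(e,U)+p(e,W)\le0.04$.*

*Proof.* A port leading to the depot is never open. So let the other end $j$ of $e$ lie in a block $W$.

(a) While both blocks are alive, let $o$ be the total rate of the runs that meet $U$ and contain $j$. Let $d$ be the total rate of the other runs that meet $U$. Then $o+d\le\Lambda(U)$. At least one of the two blocks dies at rate at least $1+d$, whereas $U$ dies without $W$ at rate at most $d$. The bound follows.

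(b) After $U$ dies, an open port becomes an attachment at rate $\lambda_e$ and closes at rate at least 1.

(c) A narrow cluster containing both ends of $e$ is a union of blocks. Until one of these blocks dies, the runs meeting the cluster have total rate at most $1.02$. Those containing both ends of $e$ have total rate at least $2-1.02$. So $U$ and $W$ die together with probability at least $0.98/1.02>0.96$. $\square$

Now fix $U$ and follow the process after its death. Let $A$ count the simple attachments at $U$, and put

$$
R=\sum_{e\text{ open}}\lambda_e,\qquad \Theta=\sum_{e\text{ open}}\lambda_eo_e.
$$

Write $R^0$ and $\Theta^0$ for their initial values. Note that $R\le2\Lambda(U)\le2.04$.

**Lemma 5.** *Condition on the process up to the death of $U$, and split the ports of $U$ into two sides, either of which may be empty. At the end of the process, let $\xi=1$ if $A\ge1$ and all simple attachments are on the same side, and let $\xi=0$ otherwise. Then*

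$$
\mathbb E(A-2)^+\le\bigl(\tfrac49+0.3\varepsilon_U\bigr)R^0,\qquad \mathbb E(A-\xi)\le\tfrac89R^0+0.68\,\Theta^0.
$$

*Proof.* By *drift* we mean expected rate of change. For each bound we give a function of the state that has nonpositive drift and ends at the desired quantity. We use three facts.

- Simple attachments occur at rate at most $R$. Those on side $i$ occur at rate at most $R_i$, where a subscript restricts a sum to one side.
- Each open port closes at rate at least 1.
- Each open port $e$ closes at rate at least $1-o_e$ through runs that make no attachment at $U$. Indeed, a run that did not meet $U$ just before its death has no subrun that later attaches to $U$.

Let $q=2\Lambda(U)/(1+2\Lambda(U))$, so that $q^2\le\frac49+0.3\varepsilon_U$. Consider

$$
(A-2)^++q^{(2-A)^+}R.
$$

For $A\ge2$ its drift is at most $R-R=0$. For $A<2$ its drift is at most $q^{1-A}R\,\bigl((1-q)R-q\bigr)\le0$. This proves the first bound.

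For the second bound, define

$$
\Psi=\begin{cases}
\frac89R+0.68\,\Theta&\text{if }A=0,\\
A+R-e^{-R_1}+\Theta_1&\text{if }A\ge1\text{ and all simple attachments are on side 2},\\
A+R&\text{if both sides have a simple attachment},
\end{cases}
$$

and symmetrically when all simple attachments are on side 1. The final value of $\Psi$ is $A-\xi$. Since $A+R$ has nonpositive drift, the third case is settled.

In the second case, a simple attachment on side 1 raises the term $-e^{-R_1}$ to zero. This contributes at most $R_1e^{-R_1}$ to the drift. Any other run that lowers $R_1$ by $y$ lowers this term by at least $ye^{-R_1}$. By the third fact, these runs contribute at most $-(R_1-\Theta_1)e^{-R_1}$. The term $\Theta_1$ has drift at most $-\Theta_1$. The total is at most $\Theta_1(e^{-R_1}-1)\le0$.

In the first case, the closing of ports contributes at most $-\frac89R-0.68\Theta$. A simple attachment on side 2 also changes the formula for $\Psi$. This adds at most $R/9+1-e^{-R_1}+0.32\Theta$, and side 1 is symmetric. By concavity,

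$$
R_2(1-e^{-R_1})+R_1(1-e^{-R_2})\le R(1-e^{-R/2}).
$$

The drift is therefore at most

$$
R\Bigl(\frac R9+1-e^{-R/2}-\frac89\Bigr)+\Theta\,(0.32R-0.68).
$$

Both parentheses are negative for $R\le2.04$. $\square$

## 4 From ears to a tour

Fix an outcome of the process. A block $U$ is *active* if $m_U\le\frac32\tau_U$ and $n_U=0$. A *piece* is an active block, a tree of $F$ in an inactive block, or the depot.

We construct two opposite orientations of the ears. Each piece receives a subset of $[0,1]$. The depot receives all of $[0,1]$, active blocks receive distinct points, and the other pieces receive nondegenerate closed intervals.

Process the ears in order of firing. For the two ends of an ear, choose distinct numbers $a<b$ from the sets of their pieces. This is possible because no ear has both ends in one active block. Give the new pieces on the ear disjoint sets inside $(a,b)$, increasing along the ear from the $a$-end to the $b$-end.

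In the *forward* orientation, direct each ear from its $a$-end to its $b$-end, and let the height of a piece be the minimum of its set. In the *backward* orientation, reverse every ear, and let the height be minus the maximum. In both orientations:

- an ear edge between two pieces increases the height, unless it is the last edge of its ear;
- a last edge that ends in an active block also increases the height.

Every end edge is a last edge in exactly one of the two orientations.

Fix one orientation, and consider an active block $U$. Its ear enters through an edge $e$ from a vertex $u\notin U$, and then follows a single pass. The *foot* of an attachment at $U$ is the root of the tree of $F_U$ that contains its end. Let $p$ be the first foot along the pass, among all attachments at $U$. Let $Q$ be the initial part of the pass up to $p$.

We may *select* $k\in\{0,1,2\}$ attachments $f_1,\dots,f_k$ at $U$ that are last edges. Let $d_i$ be the length of the path in $T_U$ from the end of $f_i$ to $p$. For $k\ge1$, define the *gain*

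$$
g_U=k\,c_e-(k-1)c(Q)-\sum_{i=1}^kd_i. \tag{4}
$$

Put $g_U=0$ if nothing is selected at $U$.

**Lemma 6.** *Let $Z$ be the set of last edges and $T$ the set of all other ear edges. For any selections,*

$$
v(N)\le\tfrac65c(T)+\tfrac85c(F)+\tfrac25c(Z)+\tfrac15L-\tfrac25\sum_Ug_U. \tag{5}
$$

*Proof.* **Construction.** We build $B$ and $w$ for the theorem of Edmonds and Johnson. Start with $B=T\cup F$. Give weight $1/5$ to each edge of $T$, weight $3/5$ to each edge of $F$, and weight $2/5$ to each unselected last edge. Add a separate copy of every edge $f$ of the fractional cover, with weight $\lambda_f/5$.

Modify each block with $k\ge1$ as follows. Let $y_i$ be the end of $f_i$ outside $U$.

1. Delete $e$ and the edges of $Q$ from $B$, along with their weights $1/5$.
2. Add two new vertices $y_0$ and $p^*$.
3. Add to $B$ an edge $uy_0$ of cost $c(Q)$, and give it weight $(2k-1)/5$.
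4. Add to $B$ an edge $p^*p$ of cost zero. It receives no weight, so it is unavailable for $J$.
5. Put $z_0=1-k/3$ and $z_i=1/3$ for $i\ge1$. For each $0\le i\le k$, add an edge $y_ip^*$ of weight $z_i$ and an edge $y_ip$ of weight $z_i/5$. These two edges are not in $B$. Both cost $c_e$ if $i=0$, and $c_{f_i}+d_i$ otherwise.

The cost of $B$ plus the $w$-weighted cost is exactly the right side of (5).

We also need a directed *skeleton*. In each modified block, discard the trees of $F$ rooted on $Q-p$. No ear edge outside $e$ and $Q$ meets these trees, by the choice of $p$. The nodes of the skeleton are the depot, the remaining trees of $F$, and the vertices $y_0$. Its arcs are the remaining edges of $T$, the unselected last edges, and the arcs $u\to y_0$ and $y_i\to p$.

Order the nodes by the heights of their pieces. Within an active block, put $y_0$ first if it is present, and then follow the pass. All arcs other than unselected last edges go forward in this order.

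**Cuts.** Let $S$ be a vertex set without the depot that is crossed by an odd number of edges of $B$. We show that its cut has weight at least 1. This is immediate if some modified block has $p^*\in S$ and none of $y_0,\dots,y_k$ in $S$, since $\sum_iz_i=1$. Assume that there is no such block.

Suppose first that $S$ contains no player. Each new vertex has one edge in $B$, and that edge goes to $V$. So some block has exactly one of $y_0,p^*$ in $S$, and by our assumption it is $y_0$. The edges at $y_0$ supply weight $\frac{2k-1}5+\frac65(1-\frac k3)=1$.

Now suppose that $S$ contains a player. The copies of the cover edges supply at least $2/5$, so we need another $3/5$. A crossing edge of $F$ supplies this. We may therefore assume that each tree of $F$ lies on one side of the cut.

Every other crossing edge of $B$ supplies at least $1/5$, and these contributions use disjoint sets of edges. For an edge $p^*p$, the reason is that one of $y_ip^*$ and $y_ip$ crosses for each $i$. So we are done if three or more edges of $B$ cross. Assume that exactly one does.

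The set $S$ contains a skeleton node. Otherwise the crossing edge would be some $p^*p$, with $p^*\in S$ and every $y_i\notin S$, which we excluded. Let $y$ be the first skeleton node in $S$. If $y$ is the node $p$ of a modified block, then no $y_i$ is in $S$. Hence $p^*\notin S$, and $p^*p$ is the crossing edge of $B$. Otherwise the crossing edge of $B$ is the arc of $B$ entering $y$.

Next, take the earliest fired ear that has one of its own skeleton nodes in $S$. This ear corresponds to a directed walk in the skeleton. The walk ends at the depot or at a node of an earlier ear, and hence outside $S$. So one of its arcs leaves $S$.

That arc is not in $B$, by the description of the unique crossing edge. It is therefore either an unselected last edge, of weight $2/5$, or an arc $y_i\to p$ of a modified block with $p\notin S$. In the latter case $p^*\notin S$ as well, so this arc supplies $\frac65z_i\ge\frac25$. Together with the $1/5$ supplied at $y$, we obtain the required $3/5$.

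**The tour.** We obtain $J$ such that $B+J$ has even degrees and cost at most the right side of (5). Since $p^*$ has degree 1 in $B$, the set $J$ contains some edge $y_ip^*$. Identify $p^*$ with $p$. For $i\ge1$, the edges $y_ip$ become edges on $V$ of no greater cost.

The vertex $y_0$ now has $a\ge1$ edges to $u$ and $b\ge0$ edges to $p$, with $a+b$ even. Replace them by $a$ copies of $Q$ and $b$ copies of $e$.This preserves cost and parities, and it joins the discarded trees to $p$. Each remaining skeleton node other than the depot is connected to an earlier one. For a node $p$, the connection is through an edge $y_ip$ with $i\ge1$, or through $Q$ and $e$. We thus have a connected multigraph on $V$ with even degrees, which can be shortcut to a tour. $\square$

## 5 Cost allocation

We now specify the selections. At an active block $U$ with $A$ attachments, choose any $s$ of them, where

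$$
s=\begin{cases}\min\{A,2\}&\text{if }m_U\le\tau_U,\\ \min\{A,1\}&\text{if }m_U>\tau_U.\end{cases} \tag{6}
$$

Select each chosen attachment in the orientation in which it is a last edge. Let $G_U$ be the sum of the gains at $U$ in the two orientations, with $G_U=0$ for inactive blocks.

Average (5) over the two orientations, take expectations, and apply Lemma 3. This gives

$$
v(N)\le\tfrac75L+\tfrac15\,\mathbb E\,\Gamma,\qquad\text{where }\Gamma=2c(F)+E-\sum_UG_U. \tag{7}
$$

Let $A_U^+$ count all attachments at $U$. We charge to $U$ the amount

$$
\Gamma_U=2c(F_U)+\tau_UA^+_U-G_U.
$$

**Lemma 7.** *For every block $U$,*

$$
\mathbb E\,\Gamma_U\le0.456M_U+34\Delta_U-\tau_U\sum_{e\in\delta(U)\text{ fine}}\lambda_e\bigl(0.228-p(e,U)\bigr).
$$

*Proof.* We omit the subscript $U$ from $m,\tau,M,\beta$ and $\varepsilon$.

**Case $m>\frac32\tau$.** Here $G_U=0$ and $\tau\le0.4M$. By Lemmas 3 and 4,

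$$
\mathbb E\,\Gamma_U\le0.04M+\tau\sum_{e\in\delta(U)}\lambda_e\,p(e,U).
$$

If we replace each $p(e,U)$ by $0.505$, the right side is at most $(0.04+0.4\cdot2.04\cdot0.505)M\le0.456M$. Keeping the true value at the fine ports gives the claim.

**Case $m\le\frac32\tau$.** Let $A$ count the simple attachments, and define $s$ by (6) whether or not $U$ is active.

If $k_U=1$, each edge $h$ of $T_U$ defines a split of the ports. For $h$ on the pass, the sides are given by the two components of $T_U-h$. For $h\in F_U$, put all ports on one side. Let $\xi_h$ be the corresponding indicator from Lemma 5. Let $\bar\xi$ be the average of the $\xi_h$ with weights proportional to $c_h$, and take $\bar\xi=0$ for a singleton block. Define

$$
H=\begin{cases}\tau(A-s)+m(s-\bar\xi)&\text{if }k_U=1,\\ \tau(A-2)^+&\text{if }k_U>1.\end{cases}
$$

We first show that

$$
\tau A^+_U-G_U\le H+c(F_U)+2D_U+4\tau n_U. \tag{8}
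$$

Suppose $n_U\ge1$. Then $G_U=0$, $A_U^+\le A+2n_U$ and $H\ge\tau(A-2)$, so (8) holds.

Suppose instead that $n_U=0$, so that $U$ is active. We may assume $A\ge1$. Count how often an edge $h$ of $T_U$ is subtracted in (4), over both orientations.

- An edge of $F_U$ is subtracted at most $s$ times.
- A pass edge with feet on both sides is never in $Q$, and is subtracted at most $s$ times.
- A pass edge with all feet on one side lies in $Q$ in one orientation, where it is subtracted at most $s-1$ times. In the other orientation it comes after all feet and is not subtracted.

Since the entering edge costs at least $\tau$, we obtain

$$
G_U\ge s\tau-\sum_{h\in T_U}c_h(s-\xi_h)-c(F_U).
$$

The sum equals $(m+D_U)(s-\bar\xi)$, and $0\le s-\bar\xi\le2$. This proves (8).

Next we bound $H$. Suppose $k_U=1$. If $m\le\tau$, then

$$
H=(\tau-m)(A-2)^++m(A-\bar\xi).
$$

If $m>\tau$, then $s-\xi_h$ is 0 or 1. It is 1 only when both sides have a simple attachment, and then $A-\xi_h\ge2$. Hence

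$$
H=\tau(A-\bar\xi)+(m-\tau)(s-\bar\xi)\le\tfrac12M(A-\bar\xi).
$$

The number $k_U$, the splits and their weights are all determined when $U$ dies. So in every case, including $k_U>1$, Lemma 5 bounds the conditional expectation of $H$ by

$$
M\sum_{e\text{ open just after }U\text{ dies}}\lambda_e\varphi(o_e),\qquad\text{where }\varphi(o)=\tfrac49+0.3\varepsilon+0.34\,o.
$$

We apply Lemma 4(a) to each port. If $o+d\le1+\varepsilon$, then $\varphi(o)\le\frac49+0.34(1-d)+0.64\varepsilon$. Moreover,

$$
d\bigl(\tfrac49+0.34(1-d)\bigr)\le0.228(1+d)\qquad\text{for all }d,
$$

because $(\frac49+0.112)^2<4\cdot0.34\cdot0.228$. Thus a port $e$ contributes at most $\lambda_eM(0.228+0.324\varepsilon)$ to $\mathbb EH$. Summed over all ports, these bounds total at most $M(0.456+1.12\varepsilon)$.

For a fine port, use instead $\varphi\le0.8$ and $p(e,U)\le0.04$. Its contribution is at most

$$
0.8\lambda_eMp(e,U)\le\lambda_e\bigl(0.228M-(0.228-p(e,U))\tau\bigr).
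$$

This yields the subtracted sum in the lemma.

By (8) and Lemma 3, the terms of $\mathbb E\,\Gamma_U$ beyond $0.456M$ and that sum total at most

$$
\varepsilon\bigl(1.12M+3(m+\beta)+4\tau\bigr)+2\Delta_U.
$$

Since $m\le1.5\tau$ and $\beta\le\tau/1.7$, this is at most $13.1\varepsilon\tau+2\Delta_U$. Lemma 2 bounds it by $34\Delta_U$. $\square$

We can now prove the main result.

**Theorem 8.** *In a traveling salesman game with nonnegative symmetric costs satisfying the triangle inequality, every fractional cover has cost at least $v(N)/1.499$. Consequently, the $1.499$-core is nonempty.*

*Proof.* The difference $\Gamma-\sum_U\Gamma_U$ consists of $c_e-\tau_U$ for each attachment $e$ at a block $U$, together with the costs of the end edges at the depot. The depot edges have expected cost at most $\sum_{e\in\delta(\{0\})}\lambda_ec_e\le2\Delta'$.

Consider an edge $e$ between blocks $U$ and $W$. By Lemma 4(b), its expected contribution is at most

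$$
\lambda_e\bigl[p(e,U)(c_e-\tau_U)+p(e,W)(c_e-\tau_W)\bigr].
$$

If $e$ is not fine, we bound this by $1.01\lambda_er_e$. If $e$ is fine, we combine it with the two terms subtracted for $e$ in Lemma 7. By Lemma 4(c), the result is at most

$$
\lambda_e\bigl[0.04c_e-0.228(\tau_U+\tau_W)\bigr]=\lambda_e\bigl[0.456r_e-0.416c_e\bigr].
$$

By (3) and Lemma 2, $\sum_UM_U\le L-Y$. Therefore

$$
\mathbb E\,\Gamma\le0.456L+0.554Y-0.416\Phi+2\Delta'+34\sum_U\Delta_U.
$$

Now use $Y\le0.73\Phi+51\Delta'$. Since $0.554\cdot0.73<0.416$ and $0.554\cdot51+2<34$, we get $\mathbb E\,\Gamma\le0.456L+34\Delta$. Inequality (7) becomes

$$
v(N)\le1.4912L+6.8\Delta. \tag{9}
$$

If $\Delta\ge L/1000$, then (2) gives $v(N)\le1.499L$. Otherwise (9) gives $v(N)\le1.498L$. Lemma 1 completes the proof. $\square$

## 6 Separation for the Held-Karp game

Let $v_{\rm LP}(S)$ be the Held-Karp bound on $S\cup\{0\}$. For symmetric costs, this is the minimum cost of nonnegative edge weights that give every vertex degree 2 and every cut weight at least 2. Toriello and Uhan (2013) asked for the complexity of

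$$
\min_{S\subsetneq N}\Bigl\{v_{\rm LP}(S)-\sum_{i\in S}\chi_i\Bigr\}. \tag{10}
$$

Although the tour in (10) is fractional, the choice of $S$ can encode an integral tour.

**Theorem 9.** *Deciding whether a given allocation is stable for $(N,v_{\rm LP})$ is coNP-complete, even for symmetric costs in $\{1,2\}$. In particular, problem (10) is NP-hard.*

*Proof.* A violated coalition can be verified in polynomial time, so the problem is in coNP.

For hardness, take a cubic graph with $q\ge6$ vertices. Deciding whether such a graph is Hamiltonian is NP-complete (Garey and Johnson 1979). Make one vertex the depot. The players are the other vertices and the edges of the graph. The cost between an edge and either of its endpoints is 1, and all other costs are 2. Put $\gamma=1/(q-2)$. Allocate 1 to each edge player and $1+\gamma$ to each vertex player.

Let a nonempty coalition $S$ contain $k$ vertex players. Take an optimal Held-Karp solution for $S$, and let $\omega$ be its total weight on pairs of cost 2. Then

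$$
v_{\rm LP}(S)-\sum_{i\in S}\chi_i=1+\omega-\gamma k.
$$

This is negative exactly when $k=q-1$ and $\omega<\gamma$.

If the graph has a Hamiltonian cycle, its edges and all vertex players form a proper coalition with $\omega=0$. The allocation is then unstable.

Conversely, suppose $k=q-1$ and $\omega<\gamma<1/3$. The degree and cut constraints imply that no pair has weight above 1. So each edge player in $S$ has weight greater than $2/3$ to each of its endpoints. A vertex of the graph therefore meets at most two edges in $S$. It meets at least two, since its pairs of cost 1 carry weight greater than $5/3$.

The edges in $S$ thus form disjoint cycles that span the graph. If there were several, the vertices and edge players of one cycle would define a cut of weight at most $\omega<2$. Hence they form a Hamiltonian cycle. $\square$

## 7 Discussion

Theorems 8 and 9 concern two different notions of stability. Theorem 9 shows that replacing $v$ by $v_{\rm LP}$ does not make stability easy to test.

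That replacement also cannot improve the worst-case guarantee. The symmetric Held-Karp bound is monotone (Shmoys and Williamson 1990). Summing the constraints for the coalitions $N\setminus\{i\}$ therefore shows that an allocation stable for $v_{\rm LP}$ recovers at most $\frac n{n-1}v_{\rm LP}(N)$. Adding players at the location of the depot makes $n$ large without changing $v(N)$ or $v_{\rm LP}(N)$. A version of Theorem 8 with stability for $v_{\rm LP}$ would thus bound the Held-Karp gap itself by $1.499$. Our proof gives no such bound, because both the ear process and the analysis of blocks require actual tours through the depot.

For the same reason, the proof does not yield a $1.499$-approximation algorithm for the TSP. It takes a fractional cover as its input, and the allocation in Lemma 1 comes from a linear program whose constraints involve optimal tours.

The constants are not optimized, but tuning them will not bring the guarantee close to $4/3$. Even when $\Delta=0$, inequality (9) gives only $1.4912$. Whether every symmetric metric game has a nonempty $4/3$-core remains open. Our use of parity and of reversed ears depends on symmetry, so we also leave unanswered the question of Toriello and Uhan whether asymmetric games can force a guarantee of 2.

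## References

H.-C. An, R. Kleinberg, and D.B. Shmoys. Improving Christofides' algorithm for the s-t path TSP. *Journal of the ACM*, 62(5):34, 2015.

N. Besson-Niebles, S. Bouveret, N. Brauner, and N. Brulard. Approximate stability of subadditive games and traveling salesman games. arXiv:2512.01470, 2025.

M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. In *Proceedings of SODA*, pages 1166–1177, 2025.

O.N. Bondareva. Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki*, 10, 1963.

A. Caprara and A.N. Letchford. New techniques for cost sharing in combinatorial optimization games. *Mathematical Programming*, 124:93–118, 2010.

N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.

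J. Edmonds and E.L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

U. Faigle and W. Kern. On some approximately balanced combinatorial cooperative games. *Mathematical Methods of Operations Research*, 38(2):141–152, 1993.

U. Faigle, S.P. Fekete, W. Hochstättler, and W. Kern. On approximately fair cost allocation in Euclidean TSP games. *OR Spektrum*, 20(1):29–37, 1998.

M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

S. Gupta, M. Sohrabi, and L. Tunçel. Approximating graphic TSP by b-matchings. arXiv:2611.13585, 2026.

L. Gurvits, N. Klein, and J. Leake. From trees to polynomials and back again: New capacity bounds with applications to TSP. In *Proceedings of ICALP*, 2024.

A.R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In *Proceedings of FOCS*, 2022.

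J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49(5):616–639, 2002.

A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, pages 215–232. Gordon and Breach, 1967.

T. Mömke and O. Svensson. Removing and adding edges for the traveling salesman problem. *Journal of the ACM*, 63(1):2, 2016.

Y. Okamoto. Traveling salesman games with the Monge property. *Discrete Applied Mathematics*, 138(3):349–369, 2004.

J. Potters, I. Curiel, and S. Tijs. Traveling salesman games. *Mathematical Programming*, 53:199–211, 1991.

F. Schalekamp, D.P. Williamson, and A. van Zuylen. 2-matchings, the traveling salesman problem, and the subtour LP: A proof of the Boyd-Carr conjecture. *Mathematics of Operations Research*, 39(2):403–417, 2014.

A. Sebő and J. Vygen. Shorter tours by nicer ears. *Combinatorica*, 34(5):597–629, 2014.

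L.S. Shapley. On balanced sets and cores. *Naval Research Logistics Quarterly*, 14(4):453–460, 1967.

D.B. Shmoys and D.P. Williamson. Analyzing the Held-Karp TSP bound: A monotonicity property with application. *Information Processing Letters*, 35(6):281–285, 1990.

A. Tamir. On the core of a traveling salesman cost allocation game. *Operations Research Letters*, 8(1):31–34, 1988.

A. Toriello and N.A. Uhan. On traveling salesman games with asymmetric costs. Manuscript, July 2013.

L.A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13:121–134, 1980.
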